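\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{lmodern}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp recurrence conditions for the Tikhonov regularized Krasnosel'ski\v{\i}-Mann algorithm with prescribed parameters and countably many nonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} In this article, we determine how rarely the Tikhonov regularized Krasnosel'ski\v{\i}-Mann algorithm of Bo\c{t} and Meier may revisit the members of a countable family of nonexpansive operators with a common fixed point. The iterations are divided into rounds of lengths $L_k$, every operator occurs in all but finitely many rounds, and the parameters are fixed independently of the operators and of their order. We prove that parameters which guarantee strong convergence to the common fixed point of minimum norm, in every Hilbert space, exist if and only if $\sum_k L_k^{-1/2}=+\infty$. If the relaxation parameters must stay away from zero, the condition becomes $\sum_k L_k^{-1}=+\infty$. The counterexamples consist of rotations of $\mathbb{R}^3$. For round lengths tending to infinity, in dimension at least three and under regularity assumptions on the parameters, we also characterize the parameters that work. The answer depends on whether the dimension is finite. Finally, a planar example gives a negative answer to a question of Bo\c{t} and Meier on the Douglas-Rachford operators with variable step sizes.

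\section{Introduction}

Let $\Hs$ be a real Hilbert space and let $T_n:\Hs\to\Hs$, $n\ge0$, be nonexpansive operators whose set of common fixed points $S:=\bigcap_{n\ge0}\Fix T_n$ is nonempty. To approximate the element $\operatorname{P}_S(0)$ of $S$ with minimum norm, Bo\c{t} and Meier \cite{BM}, extending \cite{BCM}, proposed the scheme
\begin{equation}\label{alg}
x_{n+1}=\beta_nx_n+\lambda_n\big(T_n(\beta_nx_n)-\beta_nx_n\big)\quad\forall n\ge0,
\end{equation}
where $x_0\in\Hs$. Throughout the article, the relaxation parameters $(\lambda_n)_{n\ge0}$ and the Tikhonov regularization sequence $(\beta_n)_{n\ge0}$ are assumed to satisfy
\begin{equation}\label{standing}
0<\lambda_n\le1,\qquad 0<\beta_n\le1,\qquad \beta_n\to1,\qquad\sum_{n\ge0}(1-\beta_n)=+\infty.
\end{equation}
According to \cite[Theorem 1]{BM}, the iterates converge strongly to $\operatorname{P}_S(0)$ if, in addition, both parameter sequences have bounded variation, $\liminf_n\lambda_n>0$,
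\begin{equation}\label{variation}
\sum_{n\ge1}\|T_n(\beta_{n-1}x_{n-1})-T_{n-1}(\beta_{n-1}x_{n-1})\|<+\infty,
\end{equation}
and the following \emph{asymptotic condition} holds for all subsequences:
\begin{equation}\label{asym}
x_{m_j}\rightharpoonup x\ \text{ and }\ x_{m_j}-T_{m_j}x_{m_j}\to0\quad\Longrightarrow\quad x\in S.
\end{equation}
Quantitative versions and extensions to geodesic spaces are due to Cheval \cite{Ch1,Ch2}.

These hypotheses suit sequences in which a single late operator already describes $S$, such as forward-backward operators with variable step sizes. A family of unrelated operators has to be treated by returning to each of its members again and again. The scheme \eqref{alg} is a reformulation of a modified Halpern iteration \cite{CKL,Ch1}, and methods of Halpern type are known to converge under cyclic orders \cite{Ba} and under more general orders with bounded waiting times \cite{Ce}. For methods without regularization, unbounded waiting times are covered by the \emph{quasi-cyclic} orders of Tseng and Bertsekas \cite{TB,Ts}. There the iterations are divided into rounds of lengths $L_k$, every operator is used in every round, and $\sum_k1/L_k=+\infty$. We are not aware of a result that identifies the waiting times which \eqref{alg} tolerates.

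In this article we identify them, for parameters that are prescribed independently of the operators and of their order. If $\liminf_n\lambda_n>0$, as in \cite{BM}, the exact limit is the quasi-cyclic condition. Vanishing relaxation parameters go beyond it, up to the condition $\sum_kL_k^{-1/2}=+\infty$ and no further. For the sequence $\beta_n=1-\frac1{n+1}$ used in \cite{BM} and rounds of length of order $n^\alpha$ at time $n$, the two ranges are $\alpha<1/2$ and $\alpha<2/3$. The positive results follow from a convergence criterion which requires $\limsup_n\lambda_n<1$, but neither \eqref{variation} nor bounded variation of the parameters. The lower bounds use the familiar fact that many small steps can turn a vector while hardly shortening it, which underlies the examples in \cite{Hu,KP} and the lower bound for cyclic projections in \cite{Ev}. We apply this fact to the adjoint iteration, where the regularization does not interfere with it. The same argument settles the question, raised in \cite[Remark 2(iii)]{BM}, of whether the Douglas-Rachford operators with variable step sizes satisfy \eqref{asym}.

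\section{A convergence criterion for rounds of unbounded length}\label{sec2}

By an \emph{interval} we mean a nonempty finite set of consecutive nonnegative integers. We fix integers $0=n_0<n_1<\dots$ and call $I_k:=\{n_k,\dots,n_{k+1}-1\}$ the $k$-th \emph{round}. Its length is $L_k:=n_{k+1}-n_k$. The sequence $(T_n)_{n\ge0}$ is said to be \emph{recurrent} if for every $m\ge0$ we have $T_m\in\{T_n:n\in I_k\}$ for all sufficiently large $k$. The parameters are said to be \emph{universal for} $\Hs$ if $x_n\to\operatorname{P}_S(0)$ in norm for every starting point and every recurrent sequence of nonexpansive operators on $\Hs$ with $S\neq\emptyset$.

The demiclosedness principle (see \cite{BC}) states that, for a nonexpansive $T$, the relations $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$ imply $z\in\Fix T$. Every recurrent sequence therefore satisfies the following version of \eqref{asym}: whenever $k_j\to+\infty$ and $m_j\in I_{k_j}$,
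\begin{equation}\label{asymR}
x_{m_j}\rightharpoonup x\ \text{ and }\ \max_{n\in I_{k_j}}\|x_{m_j}-T_nx_{m_j}\|\to0\quad\Longrightarrow\quad x\in S.
\end{equation}

We write $\eps_n:=1-\beta_n$ and associate with the $k$-th round the numbers
\[
\mu_k:=\sum_{n\in I_k}\eps_n,\qquad\ell_k:=\min_{n\in I_k}\lambda_n,\qquad c_k:=\Big(\frac1{\ell_k}+\sum_{n\in I_k}\lambda_n\Big)^{-1}\le\frac12 .
\]
For a finite set $E$ of indices, $\eps(E)$, $\mu(E)$ and $c(E)$ denote the sums of the respective sequences over $E$. If $E\ne\emptyset$, we let $\widehat E$ be the smallest interval containing $E$ and set
\[
q(E):=\frac{\mu(E)}{1+c(E)+\mu(\widehat E)}.
\]
We will work with the two conditions
\begin{align}
&q(E)\to0\ \text{ as }\min E\to+\infty,\text{ where $E$ ranges over all intervals},\tag{I}\label{Cint}\\
&q(E)\to0\ \text{ as }\min E\to+\infty,\text{ where $E$ ranges over all nonempty finite sets}.\tag{A}\label{Call}
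\end{align}
Since $q(E)\le\max_{k\in E}\mu_k/c_k$, both hold if $\mu_k/c_k\to0$.

From now on $p:=\operatorname{P}_S(0)$, $y_n:=\beta_nx_n$ and $r_n:=\|y_n-T_ny_n\|$. The first lemma collects standard estimates.

\begin{lemma}\label{basic}
There is $K>0$ which bounds $\|p\|$, $\|x_n\|$, $\|x_n-p\|$ and $\|y_n-p\|$ for all $n$. Moreover, for every $n\ge0$ and every interval $I$,
\begin{gather}
\|x_{n+1}-p\|^2\le\beta_n\|x_n-p\|^2+2\eps_n\langle-p,y_n-p\rangle,\label{b1}\\
\sum_{n\in I}\lambda_n(1-\lambda_n)r_n^2\le K^2(1+\eps(I)),\label{b2}\\
\|y_{n+1}-y_n\|\le\lambda_nr_n+K\eps_{n+1},\qquad\dist(y_{n+1},S)\le\dist(y_n,S)+K\eps_{n+1}.\label{b3}
\end{gather}
\end{lemma}

\begin{proof}
For $z\in S$ we have
\begin{align*}
\|x_{n+1}-z\|^2&=(1-\lambda_n)\|y_n-z\|^2+\lambda_n\|T_ny_n-z\|^2-\lambda_n(1-\lambda_n)r_n^2\\
&\le\|y_n-z\|^2-\lambda_n(1-\lambda_n)r_n^2.
\end{align*}
Further, $y_n-p=\beta_n(x_n-p)-\eps_np$, so that $\|y_n-p\|^2\le\beta_n\|x_n-p\|^2+\eps_n\|p\|^2$. With $z=p$, these estimates give boundedness by induction and \eqref{b2} by summation. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, for $a=\beta_n(x_n-p)$ and $b=-\eps_np$, gives \eqref{b1}. Finally, \eqref{b3} follows from $\|y_{n+1}-x_{n+1}\|\le K\eps_{n+1}$, together with $\|x_{n+1}-y_n\|=\lambda_nr_n$ and $\dist(x_{n+1},S)\le\dist(y_n,S)$.
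\end{proof}

\begin{theorem}\label{conv}
Let $(T_n)_{n\ge0}$ be nonexpansive operators with $S\ne\emptyset$ which satisfy \eqref{asymR}, for instance a recurrent sequence. Suppose that $\limsup_n\lambda_n<1$ and that one of the following holds:\\[3pt]
(i) condition \eqref{Call} is fulfilled;\\
(ii) $\Hs$ is finite dimensional and condition \eqref{Cint} is fulfilled.\\[3pt]
Then the sequence generated by \eqref{alg} converges strongly to $\operatorname{P}_S(0)$.
\end{theorem}

\begin{proof}
In both cases the choice $E=\{k\}$ shows that $\mu_k\to0$. Define $d_k\ge0$ by $c_kd_k^2=\sum_{n\in I_k}\lambda_nr_n^2$. By \eqref{b2} and $\limsup_n\lambda_n<1$, there is $C>0$ such that
\begin{equation}\label{energy}
\sum_{k\in J}c_kd_k^2\le C(1+\mu(J))\quad\text{for every interval }J.
\end{equation}

First, we show that $d_k$ controls all residuals in the $k$-th round. The definition of $c_k$ and the Cauchy-Schwarz inequality yield $\max_{n\in I_k}r_n\le d_k$ and $\sum_{n\in I_k}\lambda_nr_n\le d_k$. For $m,n\in I_k$ we obtain from \eqref{b3} that $\|x_m-y_n\|\le d_k+2K\mu_k$, hence
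\begin{equation}\label{resid}
\|x_m-T_nx_m\|\le2\|x_m-y_n\|+r_n\le3d_k+4K\mu_k.
\end{equation}

Set $g_n:=\max\{0,\langle-p,y_n-p\rangle\}$ in case (i) and $g_n:=\|p\|\dist(y_n,S)$ in case (ii). As $\langle-p,z-p\rangle\le0$ for all $z\in S$, in both cases $\langle-p,y_n-p\rangle\le g_n\le K^2$. Fix $\theta>0$. We claim that there is $\eta>0$ such that
\begin{equation}\label{good}
g_m\le\theta\quad\text{whenever }m\in I_k,\ k\ge1/\eta\text{ and }d_k\le\eta.
\end{equation}
Otherwise there are $k_j\to+\infty$ and $m_j\in I_{k_j}$ with $d_{k_j}\to0$ and $g_{m_j}>\theta$. After passing to a subsequence, $x_{m_j}$ and $y_{m_j}$ converge weakly to the same point, which lies in $S$ by \eqref{resid} and \eqref{asymR}. In case (ii) the convergence is strong. In both cases $g_{m_j}\to0$, a contradiction.

Call $k$ \emph{bad} if $d_k>\eta$. If $E$ is a nonempty set of bad indices contained in an interval $J$, then $c(E)\le C\eta^{-2}(1+\mu(J))$ by \eqref{energy}, and therefore
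\begin{equation}\label{bad}
\mu(E)\le q(E)\,(1+C\eta^{-2})\,(1+\mu(J)).
\end{equation}
Partition the nonnegative integers into consecutive intervals $J_0,J_1,\dots$, each as short as possible subject to $\mu(J_i)\ge1$. Then $\mu(J_i)\le2$ for large $i$. Next, we prove that
\begin{equation}\label{G}
G_i:=\sum_{k\in J_i}\sum_{n\in I_k}\eps_ng_n\to0\quad\text{as }i\to+\infty.
\end{equation}

In case (i), let $E_i$ be the set of bad indices in $J_i$. By \eqref{bad} and \eqref{Call} we have $\mu(E_i)\to0$. By \eqref{good}, $G_i\le2\theta+K^2\mu(E_i)$ for large $i$.

In case (ii), we use \eqref{bad} with $E=J$. Together with \eqref{Cint}, it shows that $\mu(J)\to0$ when $J$ is an interval of bad indices and $\min J\to+\infty$. Since $\sum_k\mu_k=+\infty$, infinitely many indices are not bad. For large $n$, let $m\le n$ be the last time that lies in a round whose index is not bad. Then $m\to+\infty$ as $n\to+\infty$, and the times $m+1,\dots,n$ lie in consecutive bad rounds. Hence \eqref{b3} and \eqref{good} give
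\[
g_n\le g_m+K^2\sum_{l=m+1}^n\eps_l\le\theta+o(1).
\]
In both cases $\limsup_iG_i\le2\theta$. Since $\theta$ was arbitrary, \eqref{G} follows.

Finally, let $N_i:=n_{\min J_i}$ and $a_n:=\|x_n-p\|^2$. From \eqref{b1} and $\beta_n\le e^{-\eps_n}$ we obtain
\[
a_{N_{i+1}}\le e^{-1}a_{N_i}+2G_i\qquad\text{and}\qquad a_n\le a_{N_i}+2G_i\quad\text{for }N_i\le n\le N_{i+1}.
\]
By \eqref{G}, the first inequality implies $a_{N_i}\to0$, and then the second implies $a_n\to0$.
\end{proof}

\begin{remark}\upshape
(i) If all rounds have length one, then \eqref{asymR} is \eqref{asym} and $c_k\ge\lambda_k/2$. For $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<1$ we recover the conclusion of \cite[Theorem 1]{BM} without \eqref{variation} and without bounded variation. That averaging makes such assumptions unnecessary is a known phenomenon \cite{Su,Ce}.

(ii) The two summands of $1/c_k$ correspond to two ways in which an operator can remain without effect. It may be applied with too small a relaxation parameter. Alternatively, the other operators may carry the iterate to its fixed point set just before it is applied, and carry it away again afterwards. Since $1/c_k\ge1/\ell_k+L_k\ell_k\ge2\sqrt{L_k}$, the best compromise is to take $\lambda_n$ of order $L_k^{-1/2}$ on $I_k$.
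\end{remark}

\begin{corollary}\label{exist}
Suppose that $\sum_kL_k^{-1/2}=+\infty$ and $\lambda_n=\frac12L_k^{-1/2}$ for $n\in I_k$, or that $\sum_kL_k^{-1}=+\infty$ and $\lambda_n=\frac12$ for all $n$. Set
\[
\beta_n:=1-\frac{c_k}{L_k(1+c_0+\dots+c_k)}\quad\text{for }n\in I_k.
\]
Then the parameters satisfy \eqref{standing} and are universal for every Hilbert space.
\end{corollary}

\begin{proof}
In the first case $c_k=\frac25L_k^{-1/2}$, and in the second $c_k\ge\frac25L_k^{-1}$. Thus $\sum_kc_k=+\infty$. Since $\mu_k=c_k/(1+c_0+\dots+c_k)$, we have $\mu_k/c_k\to0$ and $\beta_n\to1$, while $\sum_k\mu_k=+\infty$ by the Abel-Dini theorem. Theorem \ref{conv} applies.
\end{proof}

\section{A matching lower bound}\label{sec3}

All counterexamples will be of the form
\begin{equation}\label{affine}
T_nx=p+Q_n(x-p),
\end{equation}
where the $Q_n$ are orthogonal linear operators and $p=\operatorname{P}_S(0)$. With $M_n:=(1-\lambda_n)\Id+\lambda_nQ_n$, the scheme \eqref{alg} reads $x_{n+1}-p=M_n(y_n-p)$. We test it against unit vectors $v_n$ that nearly solve the adjoint recursion, and call
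\[
\delta_n:=\|M_n^*v_{n+1}-v_n\|
\]
their \emph{defects}. The defects depend neither on $(\beta_n)_{n\ge0}$ nor on $x_0$.

\begin{lemma}\label{dual}
Let $(T_n)_{n\ge0}$ be as in \eqref{affine}.\\[3pt]
(i) If $x_n\to p$, then there is a sequence $\zeta_m\to0$ such that, for every interval $I=\{m,\dots,m'\}$ and all unit vectors $v_m,\dots,v_{m'+1}$,
\[
\sum_{n\in I}\eps_n\langle-p,v_n\rangle\le\zeta_m\Big(2+\eps(I)+\sum_{n\in I}\delta_n\Big).
\]
(ii) If $(v_n)_{n\ge0}$ are unit vectors with $\sum_n\delta_n<+\infty$ and $\langle-p,v_n\rangle\ge\kappa$ for all $n$, then $\liminf_n\|x_n-p\|\ge\kappa$.
\end{lemma}

\begin{proof}
Let $s_n:=\langle x_n-p,v_n\rangle$. Then
\begin{equation}\label{srec}
s_{n+1}=\langle y_n-p,M_n^*v_{n+1}\rangle\ge\beta_ns_n+\eps_n\langle-p,v_n\rangle-\|y_n-p\|\delta_n.
\end{equation}
Summation over $I$ gives
\[
\sum_{n\in I}\eps_n\langle-p,v_n\rangle\le s_{m'+1}-s_m+\sum_{n\in I}\eps_ns_n+\sum_{n\in I}\|y_n-p\|\delta_n.
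\]
This proves (i) with $\zeta_m:=\sup_{n\ge m}\max\{\|x_n-p\|,\|y_n-p\|\}$.

In the situation of (ii), \eqref{srec} implies $\kappa-s_{n+1}\le\beta_n(\kappa-s_n)+K\delta_n$. Since $\prod_{n\ge m}\beta_n=0$, we get $\limsup_n(\kappa-s_n)\le K\sum_{n\ge m}\delta_n$ for every $m$. It remains to let $m\to+\infty$ and to use $s_n\le\|x_n-p\|$.
\end{proof}

For orthonormal vectors $e,e'$ we write $v(\phi):=(\cos\phi)e+(\sin\phi)e'$. We denote by $Q(e,e',\omega)$ the rotation which maps $v(\phi)$ to $v(\phi+\omega)$ and fixes $\{e,e'\}^\perp$ pointwise. Since $\|v''\|=1$, Taylor's formula gives, for $\lambda\in[0,1]$ and $\phi,\omega\in\mathbb{R}$,
\begin{equation}\label{taylor}
\big\|(1-\lambda)v(\phi+\lambda\omega)+\lambda v(\phi-(1-\lambda)\omega)-v(\phi)\big\|\le\tfrac12\lambda(1-\lambda)\omega^2.
\end{equation}

\begin{lemma}\label{turn}
Let $I=\{m,\dots,m'\}$ be an interval with $s:=\sum_{n\in I}\lambda_n\ge2$. There are operators $Q_n\in\{\Id\}\cup\{Q(e,e',2^{-j}):j\ge0\}$, $n\in I$, and vectors $e=v_m,v_{m+1},\dots,v_{m'+1}=e'$ on the arc $v([0,\pi/2])$ such that $\sum_{n\in I}\delta_n\le8/s$.
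\end{lemma}

\begin{proof}
Choose $\omega=2^{-j}$, $j\ge0$, with $2/s\le\omega<4/s$. Let $\phi_m:=0$, $\phi_{n+1}:=\min\{\phi_n+\lambda_n\omega,\pi/2\}$ and $v_n:=v(\phi_n)$. As $\omega s\ge2>\pi/2$, we have $v_{m'+1}=e'$.

If $\phi_{n+1}=\phi_n+\lambda_n\omega$, take $Q_n:=Q(e,e',\omega)$. Then $\delta_n\le\frac\omega2(\phi_{n+1}-\phi_n)$ by \eqref{taylor}, so these defects add up to at most $\pi\omega/4$. At the other times take $Q_n:=\Id$. Only the first of them can have a nonzero defect, and this defect is at most $\omega$. The total is at most $2\omega\le8/s$.
\end{proof}

Let $\tilde\lambda_k$ be a median of the relaxation parameters in the $k$-th round. Thus each of the inequalities $\lambda_n\le\tilde\lambda_k$ and $\lambda_n\ge\tilde\lambda_k$ holds for at least $L_k/2$ times $n\in I_k$. We set
\begin{equation}\label{ctilde}
\tilde c_k:=\min\Big\{\tilde\lambda_k,\frac1{L_k\tilde\lambda_k}\Big\}\le L_k^{-1/2}.
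\end{equation}

\begin{proposition}\label{three}
Suppose that $\dim\Hs\ge3$ and $L_k\to+\infty$. For every sequence $(\lambda_n)_{n\ge0}\subseteq(0,1]$ there are a recurrent sequence of the form \eqref{affine} and unit vectors $(v_n)_{n\ge0}$ such that
\[
\langle-p,v_n\rangle\ge1\quad\forall n\ge0\qquad\text{and}\qquad\sum_{n\in I_k}\delta_n\le576\,\tilde c_k\quad\forall k\ge0.
\]
Consequently, if the parameters are universal for $\Hs$, then
\begin{equation}\label{nec}
\frac{\mu(J)}{1+\mu(J)+\sum_{k\in J}\tilde c_k}\to0\quad\text{as }\min J\to+\infty,\text{ where $J$ ranges over all intervals}.
\end{equation}
\end{proposition}

\begin{proof}
Take orthonormal vectors $e_1,e_2,e_3$, with indices read modulo $3$, and let $p:=-(e_1+e_2+e_3)$. We only use the identity and the rotations
\[
U_{a,j}:=Q(e_{a+1},e_{a+2},2^{-j}),\qquad a\in\{1,2,3\},\ j\ge0.
\]
Note that $U_{a,j}$ fixes $e_a$ and that $\|U_{a,j}-\Id\|\le2^{-j}$. We will have $v_{n_k}=e_1$ for all $k$, so the rounds can be treated separately.

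In the finitely many rounds with $L_k<48^2$ we take $Q_n=\Id$ and $v_n=e_1$. For every other round let $h_k:=\lfloor L_k/12\rfloor\ge L_k/24$. We arrange that this round contains the identity and all $U_{a,j}$ with $j\le h_k-2$.

Suppose first that $\tilde\lambda_k\le L_k^{-1/2}$, so that $\tilde c_k=\tilde\lambda_k$. Place the $3(h_k-1)\le L_k/2$ required rotations at distinct times with $\lambda_n\le\tilde\lambda_k$, use the identity at the remaining times, and keep $v_n=e_1$. The defects add up to at most $3\tilde\lambda_k\sum_{j\ge0}2^{-j}=6\tilde c_k$.

Suppose now that $\tilde\lambda_k>L_k^{-1/2}$, so that $\tilde c_k=1/(L_k\tilde\lambda_k)$. Split $I_k$ into six consecutive intervals, each containing at least $h_k$ times with $\lambda_n\ge\tilde\lambda_k$. On each of them the sum of the $\lambda_n$ is at least $L_k\tilde\lambda_k/24\ge2$. For $a=1,2,3$ we proceed as follows. On interval number $2a-1$ we keep $v_n=e_a$ and use $U_{a,0},\dots,U_{a,h_k-2}$, followed by identities. This produces no defect. On interval number $2a$ we pass from $e_a$ to $e_{a+1}$ by Lemma \ref{turn}, which uses only the identity and one of the $U_{a+2,j}$. The defects of the round add up to at most $3\cdot8\cdot24/(L_k\tilde\lambda_k)=576\,\tilde c_k$.

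Since $h_k\to+\infty$, the sequence is recurrent and contains all $U_{a,j}$. Hence $S=p+\{e_1,e_2,e_3\}^\perp$ and indeed $\operatorname{P}_S(0)=p$. Every $v_n$ equals $(\cos\phi)e_a+(\sin\phi)e_{a+1}$ for some $a$ and some $\phi\in[0,\pi/2]$, so $\langle-p,v_n\rangle\ge1$. Lemma \ref{dual}(i), applied to $I=\bigcup_{k\in J}I_k$, yields \eqref{nec}.
\end{proof}

We can now determine the round lengths which the algorithm is able to handle.

\begin{theorem}\label{main}
Let the rounds be arbitrary and let $\dim\Hs\ge3$.\\[3pt]
(i) Parameters that are universal for $\Hs$ exist if and only if $\sum_kL_k^{-1/2}=+\infty$.\\
(ii) Parameters that are universal for $\Hs$ and satisfy $\liminf_n\lambda_n>0$ exist if and only if $\sum_kL_k^{-1}=+\infty$.\\[3pt]
More precisely, let $(\lambda_n)_{n\ge0}\subseteq(0,1]$. Suppose that $\sum_kL_k^{-1/2}<+\infty$, or that $\sum_kL_k^{-1}<+\infty$ and $\liminf_n\lambda_n>0$. Then there is a recurrent sequence of affine isometries with $S\neq\emptyset$ and $\|\operatorname{P}_S(0)\|=\sqrt3$ such that
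\[
\liminf_{n\to+\infty}\|x_n-\operatorname{P}_S(0)\|\ge1
\]
for every starting point and every $(\beta_n)_{n\ge0}$ satisfying \eqref{standing}.
\end{theorem}

\begin{proof}
The existence statements are contained in Corollary \ref{exist}. Under either hypothesis of the last statement we have $L_k\to+\infty$ and, by \eqref{ctilde}, $\sum_k\tilde c_k<+\infty$. The defects in Proposition \ref{three} are then summable, and Lemma \ref{dual}(ii) applies with $\kappa=1$.
\end{proof}

The conditions of Theorem \ref{conv} are themselves necessary when the parameters do not vary much within a round. We call a sequence $(t_n)_{n\ge0}$ of nonnegative numbers \emph{balanced} if there is $C\ge1$ such that $t_m\le Ct_n$ whenever $m$ and $n$ lie in the same round. No restriction is placed on the changes from one round to the next.

\begin{theorem}\label{exact}
Suppose that $L_k\to+\infty$, that $\limsup_n\lambda_n<1$ and that $(\lambda_n)_{n\ge0}$ is balanced.\\[3pt]
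(i) If $3\le\dim\Hs<+\infty$, then the parameters are universal for $\Hs$ if and only if \eqref{Cint} holds.\\
(ii) If $\dim\Hs=+\infty$, $(1-\beta_n)_{n\ge0}$ is balanced and $\inf_k\ell_k\sqrt{L_k}>0$, then the parameters are universal for $\Hs$ if and only if \eqref{Call} holds.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{conv}. Let $C$ be a common constant for the balanced sequences.

(i) We have $1/c_k\le C(1/\tilde\lambda_k+L_k\tilde\lambda_k)\le2C/\tilde c_k$. Hence $\tilde c_k\le2Cc_k$, and \eqref{nec} implies \eqref{Cint}.

(ii) The hypotheses give $L_k\ell_k\to+\infty$ and $1/c_k\le1/\ell_k+CL_k\ell_k\le C'L_k\ell_k$ for some $C'>0$. Assume that \eqref{Call} fails. Then there are finite sets $E_1,E_2,\dots$ with $\max E_i<\min E_{i+1}$ and $\inf_iq(E_i)>0$. We may suppose that $L_k\ell_k\ge16$ for all $k\ge\min E_1$.

Let $(e_i)_{i\ge0}$ be orthonormal and $p:=-e_0$. Enumerate as $U_1,U_2,\dots$ the identity and the rotations $Q(e_i,e_0,2^{-j})$ and $Q(e_0,e_i,2^{-j})$, where $i\ge1$ and $j\ge0$. In the rounds with $k<\min E_1$ we use the identity.

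Now let $\min E_i\le k<\min E_{i+1}$. Split $I_k$ into four consecutive intervals, each of length at least $\lfloor L_k/4\rfloor\ge L_k/8$. On the first one we keep $v_n=e_i$ and use those of $U_1,\dots,U_{\lfloor L_k/4\rfloor}$ that fix $e_i$, followed by identities. If $k\notin E_i$, we keep $v_n=e_i$ and use the identity for the rest of the round. If $k\in E_i$, we pass from $e_i$ to $e_0$ on the second interval, keep $v_n=e_0$ with $Q_n=\Id$ on the third, and return to $e_i$ on the fourth. Both passages are supplied by Lemma \ref{turn}, with $s\ge L_k\ell_k/8\ge2$.

Each operator in the list fixes all but at most one of $e_1,e_2,\dots$, and so it occurs in all late rounds. The sequence \eqref{affine} is therefore recurrent, $S=p+\{e_0,e_1,\dots\}^\perp$ and $\operatorname{P}_S(0)=p$. In a round with $k\in\widehat E_i\setminus E_i$ we have $\delta_n=0$ and $\langle-p,v_n\rangle=0$. In a round with $k\in E_i$ we have $\langle-p,v_n\rangle\ge0$, with value $1$ on the third interval, so that
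\[
\sum_{n\in I_k}\eps_n\langle-p,v_n\rangle\ge\frac{\mu_k}{8C}\qquad\text{and}\qquad\sum_{n\in I_k}\delta_n\le\frac{128}{L_k\ell_k}\le128\,C'c_k.
\]
If $x_n\to p$, then Lemma \ref{dual}(i), applied to $I=\bigcup_{k\in\widehat E_i}I_k$, gives
\[
\frac{\mu(E_i)}{8C}\le o(1)\big(2+\mu(\widehat E_i)+128\,C'c(E_i)\big)\quad\text{as }i\to+\infty.
\]
This contradicts $\inf_iq(E_i)>0$. Hence the parameters are not universal.
\end{proof}

\begin{remark}\upshape
(i) The assumption $\inf_k\ell_k\sqrt{L_k}>0$ covers all orders of magnitude between the two choices in Corollary \ref{exist}. For smaller relaxation parameters we do not claim that \eqref{Call} is necessary.

(ii) Theorem \ref{conv} and Corollary \ref{exist} apply to finite families as well. The lower bounds use infinitely many distinct operators, and we make no claim of sharpness for finite families. Nor do the lower bounds concern rules which choose $\lambda_n$ after inspecting $T_n$ or the residual $r_n$.
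\end{remark}

\section{Examples}\label{sec4}

\subsection{The standard Tikhonov regularization sequence}

In this subsection $\beta_0=\frac14$ and $\beta_n=1-\frac1{n+1}$ for $n\ge1$, as in the experiments of \cite{BM}. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for large $k$.

\begin{corollary}\label{power}
Let $\dim\Hs\ge3$ and $L_k\asymp n_k^\alpha$, where $0<\alpha<1$.\\[3pt]
(i) For $\lambda_n=\frac12(n+1)^{-\tau}$ with $\tau\ge0$, the parameters are universal for $\Hs$ if and only if
\[
2\alpha-1<\tau<1-\alpha.
\]
In particular, $\tau=0$ works for every $\alpha<1/2$, and $\tau=1/3$ works for every $\alpha<2/3$.\\
(ii) If $\alpha\ge1/2$, no relaxation parameters with $\liminf_n\lambda_n>0$ are universal.\\
(iii) If $\alpha\ge2/3$, no relaxation parameters in $(0,1]$ are universal.
\end{corollary}

\begin{proof}
Since $n_{k+1}/n_k\to1$, we have $\mu_k\asymp n_k^{\alpha-1}$. Whenever $\tilde c_k=O(\mu_k)$, condition \eqref{nec} fails along intervals with $\mu(J)\ge1$, and the parameters are not universal. By \eqref{ctilde} this happens in (ii), where $\tilde c_k=O(n_k^{-\alpha})$, and in (iii), where $\tilde c_k=O(n_k^{-\alpha/2})$. In (i) we have $c_k\asymp\tilde c_k\asymp n_k^{-\max\{\tau,\alpha-\tau\}}$. If $\max\{\tau,\alpha-\tau\}<1-\alpha$, then $\mu_k/c_k\to0$ and Theorem \ref{conv} applies. Otherwise $\tilde c_k=O(\mu_k)$.
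\end{proof}

The same regularization sequence separates the two parts of Theorem \ref{exact}. Take $\lambda_n=\frac12$, and let $L_k=k+1$ for even $k$ and $L_k=\lceil\sqrt k\,\rceil$ for odd $k$. Then $n_k\asymp k^2$, and the assumptions of Theorem \ref{exact} on the rounds and the parameters are met. We have $\mu_k\asymp c_k\asymp k^{-1}$ for even $k$, whereas $\mu_k\asymp k^{-3/2}$ and $c_k\asymp k^{-1/2}$ for odd $k$. Thus $\mu_k=o(c_k+c_{k+1})$, which implies \eqref{Cint}. If $E$ is the set of even integers between $N$ and $2N$, then $\mu(E)$, $c(E)$ and $\mu(\widehat E)$ are all of order one, so \eqref{Call} fails. These parameters are therefore universal for every finite dimensional Hilbert space and for no infinite dimensional one.

\subsection{A Douglas-Rachford algorithm with variable step sizes}

For a maximally monotone operator $A$ we denote by $R_A:=2(\Id+A)^{-1}-\Id$ its reflected resolvent. Given a second maximally monotone operator $B$ and step sizes $\gamma_n>0$, the choice $T_n=R_{\gamma_nA}R_{\gamma_nB}$ turns \eqref{alg} into a regularized Douglas-Rachford algorithm. Whether these operators satisfy \eqref{asym} was left open in \cite[Remark 2(iii)]{BM}. Their fixed point sets depend on the step size and may be disjoint \cite{ABDT}. We show that \eqref{asym} can fail even when $S\ne\emptyset$ and all other hypotheses of \cite[Theorem 1]{BM} hold.

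We pair a normal cone with a rotation, as in an example in \cite{BaMo}. Identify $\Hs=\mathbb{R}^2$ with $\mathbb{C}$, let $A$ be the normal cone operator of the real axis, and set
\[
p:=-1,\qquad Bx:=i(x-p),\qquad\psi_n:=\arctan\gamma_n.
\]
Then $R_{\gamma_nA}x=\bar x$ and $R_{\gamma_nB}x=p+\frac{1-i\gamma_n}{1+i\gamma_n}(x-p)$, so that
\begin{equation}\label{DR}
T_nx=p+e^{2i\psi_n}\,\overline{(x-p)}.
\end{equation}
This is the reflection in the line $p+\mathbb{R}e^{i\psi_n}$. If the step sizes are not all equal, then $S=\{p\}$ and \eqref{DR} has the form \eqref{affine}. For an interval $I$ we write $V(I):=\sum_{n\in I}(\gamma_{n+1}-\gamma_n)^2$.

\begin{proposition}\label{propDR}
Let $(\gamma_n)_{n\ge0}\subseteq(0,+\infty)$ be bounded and nonconstant, and let $T_n$ be given by \eqref{DR}.\\[3pt]
(i) If $\sum_n|\gamma_{n+1}-\gamma_n|<+\infty$, then \eqref{variation} holds and $\liminf_n\|x_n-p\|>0$. Consequently, \eqref{asym} fails for every starting point and all parameters admitted in \cite[Theorem 1]{BM}.\\
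(ii) If $a\le\lambda_n\le1-a$ for some $a>0$ and all $n$, then $x_n\to p$ if and only if
\begin{equation}\label{quad}
\frac{\eps(I)}{1+\eps(I)+V(I)}\to0\quad\text{as }\min I\to+\infty,\text{ where $I$ ranges over all intervals}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\kappa:=\inf_n\cos\psi_n>0$, and note that $|\psi_{n+1}-\psi_n|\le|\gamma_{n+1}-\gamma_n|$.

(i) Condition \eqref{variation} follows from $\|T_{n+1}x-T_nx\|\le2|\gamma_{n+1}-\gamma_n|\,\|x-p\|$ and Lemma \ref{basic}. The operator $M_n$ is self-adjoint, has norm one and fixes $v_n:=e^{i\psi_n}$. Hence $\delta_n\le|\gamma_{n+1}-\gamma_n|$, while $\langle-p,v_n\rangle\ge\kappa$. Lemma \ref{dual}(ii) gives $\liminf_n\|x_n-p\|\ge\kappa$. If \eqref{asym} held, then \cite[Theorem 1]{BM} would give $x_n\to p$.

(ii) Suppose first that $x_n\to p$, and let $I=\{m,\dots,m'\}$. Starting from $\phi_{m'+1}:=\psi_{m'}$, define for $n=m',\dots,m$
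\[
\xi_n:=\phi_{n+1}-\psi_n,\qquad\phi_n:=\psi_n+(1-2\lambda_n)\xi_n,
\]
and take $v_n:=e^{i\phi_n}$ for $m\le n\le m'+1$. Then $\xi_{m'}=0$, and $\xi_n=(1-2\lambda_{n+1})\xi_{n+1}+\psi_{n+1}-\psi_n$ for $m\le n<m'$. For $X:=\sum_{n\in I}\xi_n^2$, Minkowski's inequality gives $\sqrt X\le(1-2a)\sqrt X+\sqrt{V(I)}$, that is, $X\le V(I)/(4a^2)$. From \eqref{taylor} with $\omega=2\xi_n$ we get $\delta_n\le\xi_n^2/2$. Moreover,
\[
\langle-p,v_n\rangle=\cos\phi_n\ge\kappa-|\xi_n|\ge\frac\kappa2-\frac{\xi_n^2}{2\kappa}.
\]
Lemma \ref{dual}(i) now yields
\[
\frac\kappa2\,\eps(I)\le\zeta_m\Big(2+\eps(I)+\frac X2\Big)+\frac X{2\kappa}\sup_{n\ge m}\eps_n,
\]
which implies \eqref{quad}.

Conversely, assume \eqref{quad}. We have $|\sin(\psi_{n+1}-\psi_n)|\ge\kappa^2|\gamma_{n+1}-\gamma_n|$ and $\dist(y_n,\Fix T_n)=r_n/2$. Using $|\sin(s-t)|\le|\sin s|+|\sin t|$ and \eqref{b3}, we obtain
\begin{align*}
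\kappa^2|\gamma_{n+1}-\gamma_n|\,\|y_n-p\|&\le\dist(y_n,\Fix T_n)+\dist(y_n,\Fix T_{n+1})\\
&\le\tfrac32r_n+\tfrac12r_{n+1}+K\eps_{n+1}.
\end{align*}
Fix $\theta>0$. Squaring, summing and using \eqref{b2}, we find a constant $C_\theta$ such that $V(I)\le C_\theta(1+\eps(I))$ for every interval $I$ on which $\|y_n-p\|>\theta$. By \eqref{quad}, such intervals satisfy $\eps(I)\to0$ as $\min I\to+\infty$. Since $\sum_n\eps_n=+\infty$, we have $\|y_n-p\|\le\theta$ infinitely often, and the second inequality in \eqref{b3} gives $\limsup_n\|y_n-p\|\le\theta$. Thus $y_n\to p$, and so $x_n\to p$.
\end{proof}

\begin{remark}\upshape
(i) Proposition \ref{propDR} concerns convergence to a common fixed point, which is the conclusion of \cite[Theorem 1]{BM}. It does not exclude convergence to a fixed point of a limiting operator. For methods without regularization that aim at such a point, see \cite{LT,ABDT}.

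(ii) If $L_k\to+\infty$ and $a\le\lambda_n\le1-a$ for some $a>0$, then \eqref{Cint} is necessary for universality already in the plane, and for the single pair $A,B$ above. Indeed, in a round with $2^{j+1}\le L_k<2^{j+2}$, $j\ge0$, let the step size run through the $2^{j+1}$ values
\[
1,\ 1+2^{-j},\ \dots,\ 2,\ \dots,\ 1+2^{-j},
\]
and let it equal $1$ at all other times. The grids are nested and $j\to+\infty$, so $(T_n)_{n\ge0}$ is recurrent. Since $V(I_k)\le8/L_k=O(c_k)$, condition \eqref{quad} implies \eqref{Cint}.
\end{remark}

\end{document}
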